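# SHARP DETERIORATION BOUNDS FOR BROYDEN'S METHOD UNDER MILD DIFFERENTIABILITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

A convergence theorem of Argyros for operators with a $p$-Hölder derivative assumes that the error in the approximate derivative grows at most like the $p$-th power of the path length. We decide when Broyden's method in Hilbert space has this property. With a constant depending only on the Hölder data, it does so only for $p=1$. If the derivative is bounded and the residual grows at least linearly with the distance from a zero, the property is guaranteed exactly when $p\ge 1/2$. Below $1/2$ it fails for smooth maps of the plane whose derivative is arbitrarily close to the identity.

We also bound the error in terms of $p$, the number of steps and a condition number measured at the iterates. The bound is sharp up to an absolute factor once this condition number exceeds an absolute constant.

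## INTRODUCTION

Let $F$ be a Fréchet-differentiable operator from an open convex subset $D$ of a real Hilbert space $E$ into a real Hilbert space $\hat E$. To solve

$$F(x)=0 \tag{1}$$

one may use a Newton-like iteration

$$x_{n+1}=x_n-L_n^{-1}F(x_n),\qquad n=0,1,2,\dots. \tag{2}$$

Write $s_j=x_{j+1}-x_j$, $y_j=F(x_{j+1})-F(x_j)$ and $\ell_n=\sum_{j<n}\|s_j\|$. When $F'$ is Hölder continuous with constant $c$ and exponent $p\in[0,1]$, the convergence theorem of Argyros [**1**, Theorem 2] rests on the hypothesis

$$\|L_n-F'(x_n)\|\le\delta+\gamma\,\ell_n^{\,p}. \tag{3}$$

For $p=1$ this hypothesis is due to Dennis [**5**]. Its standard example is Broyden's update [**2**]

$$L_{j+1}=L_j+\frac{(y_j-L_js_j)\otimes s_j}{\|s_j\|^2},\qquad (y\otimes s)v=\langle v,s\rangle y. \tag{4}$$

For $p=1$, Dennis [**6**] showed that (4) implies (3) with $\delta=\|L_0-F'(x_0)\|$ and $\gamma=3c/2$, whether or not the iterates converge. For $p<1$ his argument gives only the bound $\delta+2c\sum\|s_j\|^p$, and this sum can be as large as $n^{1-p}\ell_n^p$. The convergence theorems in [**3**], [**8**] and [**9**] start near a regular solution, where the errors decrease geometrically and this loss does not arise. We know of no earlier work deciding whether (4) implies (3) for $p<1$.

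We show that, up to an absolute constant, the factor $n^{1-p}$ can be replaced by

$$\Gamma_p(n,\kappa)=\begin{cases}n^{1/2-p}\,\min(\sqrt n,\kappa)^{p},&0\le p\le 1/2,\\[2pt] \min(\sqrt n,\kappa)^{1-p},&1/2\le p\le 1.\end{cases} \tag{5}$$

Here $\kappa\in[1,\infty]$ is a condition number measured at the iterates (Theorem 1). For $\kappa$ above an absolute constant, no factor of smaller order is possible (Theorem 2). For $p<1/2$, (3) can fail for every $\delta$ and $\gamma$ even when $F$ is smooth and nearly linear on the whole plane (Theorem 3). Thus the exponent $1/2$, used in the numerical example of [**1**], is the exact threshold for well-conditioned equations.

In our examples the iterates are prescribed first and $F$ is interpolated afterwards. This device is familiar from counterexamples for the BFGS method; see [**4**] and, for smooth interpolation by shrinking bumps, [**10**].

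## 1 PRELIMINARIES

In the upper bounds below, $\delta=\|L_0-F'(x_0)\|$.

**DEFINITION 1:** As in [**1**], $F'\in H_D(c,p)$ means that $\|F'(x)-F'(y)\|\le c\|x-y\|^p$ for all distinct $x,y\in D$.

**DEFINITION 2:** A *run* is a finite or infinite sequence of points $x_j\in D$ and invertible operators $L_j$ satisfying (2) and (4), with all $s_j\ne0$. For $1\le\kappa<\infty$, a run of $n$ steps is *$\kappa$-conditioned* if there are a zero $x^*\in D$ of $F$ and a number $M$ such that

$$\|L_0\|\le M,\qquad \sup_D\|F'\|\le M,\qquad M\|x_j-x^*\|\le\kappa\|F(x_j)\|\quad(j<n).$$

Every run is called $\infty$-conditioned.

Suppose for instance that, for some $m>0$,

$$F(x^*)=0,\qquad \|F'(x)\|\le M,\qquad \|F(x)\|\ge m\|x-x^*\|\qquad(x\in D). \tag{6}$$

Then every run with $\|L_0\|\le M$ is $(M/m)$-conditioned.

The Hilbert–Schmidt identity behind our first lemma is classical [**3**]. We use it with a moving reference operator.

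**LEMMA 1.** *Let $x_0,\dots,x_n\in D$ be any points with $s_j\neq0$, let the $L_j$ satisfy (4), and let $A_0,\dots,A_n$ be bounded operators. Put*

$$u_j=\frac{s_j}{\|s_j\|},\qquad\eta_j=\frac{y_j-A_js_j}{\|s_j\|},\qquad Q_0=0,\qquad Q_{j+1}=Q_j(I-u_j\otimes u_j)+\eta_j\otimes u_j.$$

*Then, for $k\le n$,*

$$\|L_k-A_k-Q_k\|\le\|L_0-A_0\|+\sum_{j<k}\|A_{j+1}-A_j\|, \tag{7}$$

$$\|Q_k\|^2\le\sum_{j<k}\big(\|\eta_j\|^2-\|Q_ju_j\|^2\big). \tag{8}$$

PROOF: By (4), the operators $W_j=L_j-A_j-Q_j$ satisfy

$$W_{j+1}=W_j(I-u_j\otimes u_j)+A_j-A_{j+1}.$$

This gives (7). The finite rank operator $Q_{j+1}$ agrees with $Q_j$ on $u_j^\perp$ and sends $u_j$ to $\eta_j$. Hence the right side of (8) is the squared Hilbert–Schmidt norm of $Q_k$. ∎

We shall estimate $\eta_j$ through the formula $\eta_j=\int_0^1(F'(x_j+\tau s_j)-A_j)u_j\,d\tau$.

Our examples lie in the Euclidean plane and are built one row at a time.

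**DEFINITION 3:** A *chain* consists of points $x_j\in\mathbb R^2$ with $s_j\ne0$, real values $f_j$ and row vectors $r_j$ such that

$$r_js_j=-f_j,\qquad r_{j+1}=r_j+f_{j+1}s_j^T/\|s_j\|^2. \tag{9}$$

Under (2) we have $y_j-L_js_j=F(x_{j+1})$. A planar run is therefore the same thing as two chains on the same points, with linearly independent rows, whose values are the components of $F(x_j)$. Put

$$T_j=I+\frac{s_{j+1}s_j^T}{\|s_j\|^2},\qquad\text{so that}\qquad\det T_j=1+\frac{\langle s_j,s_{j+1}\rangle}{\|s_j\|^2}.$$

The next lemma follows by substitution in (9). Its first part is the known product form of Broyden's update [**7**].

**LEMMA 2.** *(i) Rows $r_j$, with the values $f_j=-r_js_j$, form a chain if and only if $r_j=r_{j+1}T_j$ for all $j$.*

*(ii) Let $x_j=(\xi_j,z_j)$, $f_j$ and $r_j=(\beta_j,\sigma_j)$ be given, with $\sigma_j\ne0$. For any $\xi_{j+1}\ne\xi_j$ and any $f_{j+1}$, the relations (9) hold with $a_j=\xi_{j+1}-\xi_j$ and*

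$$\theta_j=-\frac{\beta_j+f_j/a_j}{\sigma_j},\qquad z_{j+1}=z_j+a_j\theta_j,\qquad r_{j+1}=r_j+\frac{f_{j+1}}{a_j}\,\frac{(1,\theta_j)}{1+\theta_j^2}. \tag{10}$$

We fix an even function $\chi\in C^\infty(\mathbb R)$ that equals $1$ on $[-1/4,1/4]$ and has support in $(-1/2,1/2)$. We write $e_1=(1,0)^T$.

## 2 MAIN DETERIORATION RESULTS

The first estimate does not use (2).

**PROPOSITION 1.** *Let $F'\in H_D(c,p)$. For any points $x_0,\dots,x_n\in D$ with $s_j\ne0$, the update (4) satisfies*

$$\|L_n-F'(x_n)\|\le\delta+3c\,n^{(1-p)/2}\ell_n^p.$$

PROOF: Let $k=\lceil\sqrt n\,\rceil$ and $\rho=\ell_n/k$. On the polygon $x_0x_1\dots x_n$, mark nodes at the arc lengths $0,\rho,\dots,k\rho$. Let $\bar x_j$ be the node numbered $\lfloor\ell_j/\rho\rfloor$, and take $A_j=F'(\bar x_j)$ in Lemma 1. Then $A_0=F'(x_0)$, $A_n=F'(x_n)$ and

$$\sum_{j<n}\|A_{j+1}-A_j\|\le kc\rho^p\le2^{1-p}c\,n^{(1-p)/2}\ell_n^p.$$

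Also $\|\eta_j\|\le c(\rho+\|s_j\|)^p$. By the inequalities of Hölder and Minkowski,

$$\|Q_n\|\le c\,n^{(1-p)/2}\Big(\sum_{j<n}(\rho+\|s_j\|)^2\Big)^{p/2}\le c\,n^{(1-p)/2}(2\ell_n)^p.$$

Since $2^{1-p}+2^p\le3$, the result follows from (7). ∎

For a conditioned run, the sum of the numbers $\|s_j\|^p$ can be replaced by their Euclidean norm. The difficulty is that $L_j$ may be large, so that short steps may occur far from $x^*$. We show that such steps contribute negatively to (8).

**PROPOSITION 2.** *Let $F'\in H_D(c,p)$ and $\kappa<\infty$. Every $\kappa$-conditioned run of $n\ge1$ steps satisfies*

$$\|L_n-F'(x_n)\|\le\delta+3c(7\kappa)^p\Big(\sum_{j<n}\|s_j\|^{2p}\Big)^{1/2}.$$

PROOF: Take all $A_j$ equal to $A=F'(x^*)$. Put $b_j=c(7\kappa\|s_j\|)^p$ and $S=(\sum_{j<n}b_j^2)^{1/2}$. Call $j<n$ *good* if $\|Q_ju_j\|\le3M$, and *bad* otherwise.

By (7), $\|L_j-A-Q_j\|\le2M$. For good $j$ this gives

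$$\|F(x_j)\|=\|L_js_j\|\le6M\|s_j\|.$$

The segment $[x_j,x_{j+1}]$ then lies within $7\kappa\|s_j\|$ of $x^*$, and on it $\|F'-A\|\le\min(2M,b_j)$. The same bound holds for $\|\eta_j\|$.

A bad index contributes at most $4M^2-9M^2$ to (8). If there are $n_b$ bad indices, we obtain

$$\|Q_n\|^2+5M^2n_b\le\sum_{j<n}\min(2M,b_j)^2\le S^2. \tag{11}$$

The index $0$ is good, so $\|L_0-A\|\le\delta+S$. If $n-1$ is good, then $\|F'(x_n)-A\|\le S$. If it is bad, then (11) gives $\|F'(x_n)-A\|\le2M\le S$. By (7) and (11), $\|L_n-F'(x_n)\|\le\delta+3S$. ∎

Combining the two arguments gives the main upper bound.

**THEOREM 1.** *Let $F'\in H_D(c,p)$ and $1\le\kappa\le\infty$. Every $\kappa$-conditioned run of $n\ge1$ steps satisfies*

$$\|L_n-F'(x_n)\|\le\delta+22\,c\,\Gamma_p(n,\kappa)\,\ell_n^p. \tag{12}$$

PROOF: If $\kappa\ge\sqrt n$, use Proposition 1. If $\kappa<\sqrt n$ and $p\le1/2$, use Proposition 2 and the inequality $\sum\|s_j\|^{2p}\le n^{1-2p}\ell_n^{2p}$.

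Now let $\kappa<\sqrt n$ and $p>1/2$. Keep the numbers $b_j$ and the good and bad indices of the last proof. Put $K=7\kappa$, $k=\lceil K\rceil$ and $\rho=\ell_n/k$. Mark nodes as in Proposition 1, and replace by $x^*$ each node lying within $2\rho$ of $x^*$.

Consecutive nodes are now at most $3\rho$ apart. The first and last are within $2\rho$ of $x_0$ and $x_n$ respectively. The node $\bar x_j$ numbered $\lfloor\ell_j/\rho\rfloor$ satisfies

$$\|x_j-\bar x_j\|\le\min(3\rho,\|x_j-x^*\|).$$

Put $\alpha_j=\|F'(x_j)-F'(\bar x_j)\|$ and $\alpha=\min(2M,c(3\rho)^p)$. Then $\alpha_j\le\alpha$ for all $j$, and $\alpha_j\le b_j$ for good $j$. By (11),

$$n_b\alpha^2\le\frac{\alpha^2}{4M^2}\sum_{j<n}\min(2M,b_j)^2\le\sum_{j<n}\min(\alpha,b_j)^2.$$

Since $2p\ge1$, it follows that

$$\sum_{j<n}\alpha_j^2\le2\sum_{j<n}\min(\alpha,b_j)^2\le2c^2(3\rho)^{2p-1}K\ell_n\le6\big(cK^{1-p}\ell_n^p\big)^2.$$

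Apply Lemma 1 afresh with $A_j=F'(\bar x_j)$. We have $\|\eta_j\|\le\alpha_j+c\|s_j\|^p$ and $\sum\|s_j\|^{2p}\le\ell_n^{2p}$. Hence

$$\|L_n-F'(x_n)\|\le\delta+(k+2)c(3\rho)^p+(\sqrt6+1)cK^{1-p}\ell_n^p\le\delta+8cK^{1-p}\ell_n^p,$$

where we used $k+2\le10K/7$. Finally, $8\sqrt7<22$. ∎

## 3 LOWER BOUNDS AND APPLICATIONS

We first show that (12) has the right order in all its parameters.

**THEOREM 2.** *There are absolute constants $a,c,\kappa_0>0$ with the following property. Let $p\in[0,1]$, $n\ge1$ and $\kappa_0\le\kappa\le\infty$. Then there are a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$ with $F'\in H_{\mathbb R^2}(c,p)$ and a $\kappa$-conditioned run of $k$ steps, $1\le k\le n$, such that $L_0=F'(x_0)$ and*

$$\|L_k-F'(x_k)\|\ge a\,c\,\Gamma_p(n,\kappa)\,\ell_k^p.$$

PROOF: *Step 1. The first chain.* Fix $\varphi\in C_c^\infty(\mathbb R)$ equal to $\xi+4$ on $[-5,-3]$, to $-\xi$ on $[-1,1]$, to $\xi-4$ on $[3,5]$ and to $1$ on $[7,9]$. At its zeros $\omega=-4,0,4$ it has the slopes $\mu=1,-1,1$. Let $0<h\le1/100$. We use (10) with

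$$f_j=\varphi(\xi_j),\qquad x_0=(8,0),\qquad r_0=(0,30),\qquad\xi_1=4+h.$$

A *visit* to $\omega$ begins at the abscissa $\omega+h$. It makes *short steps*, alternating between $\omega+h$ and $\omega-h$, until for the first time $\mu\beta_j\ge\sigma_j$. A *long step* then begins a visit to a neighbouring zero. From $\pm4$ we go to $0$. From $0$ we go to $4$ if $z_j\le0$, and to $-4$ otherwise. The step from $x_0$ also counts as long.

*Step 2. Growth of the row.* For $j\ge1$ let $R_j=\|r_j-(\mu/2,0)\|$, where $\mu$ belongs to the current visit. We show by induction that

$$R_j\ge20,\qquad|\beta_j|\le\sigma_j+2. \tag{13}$$

This holds for $j=1$. It implies $\sigma_j\ge8$ and, since $|f_j/a_j|\le1/2$, also $|\theta_j|\le2$.

In a short step $f_{j+1}/a_j=-f_j/a_j=\mu/2$, so

$$r_j-(\mu/2,0)=\sigma_j(-\theta_j,1),\qquad r_{j+1}-r_j=\frac\mu2\,\frac{(1,\theta_j)}{1+\theta_j^2}. \tag{14}$$

These vectors are orthogonal. Thus $0\le R_{j+1}^2-R_j^2\le1/4$, while $\mu\beta$ increases by at least $1/10$. Since $\mu\beta_j<\sigma_j$, we have $\mu\theta_j>-1$, so $\mu\beta+\sigma$ increases. The quantity $\mu\beta-\sigma$ changes by less than $1$. Hence (13) persists, and at the end of a visit

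$$\sigma_j\le\mu\beta_j<\sigma_j+1.$$

The following long step changes $r$ by at most $h/3$ and reverses $\mu$. The reversal alone increases $R$ by at least

$$\frac{2\mu\beta_j}{2\|r_j\|+1}\ge\frac{\sqrt2\,\|r_j\|}{2\|r_j\|+1}>\frac23.$$

So this step increases $R$ by at least $1/2$ and preserves (13). Every visit begins with $\mu\beta\le0$.

Suppose that a visit begins with the values $R$ and $\sigma$. After $k$ short steps we have $k/10\le R+(R^2+k/4)^{1/2}$, so $k\le40R$. On the other hand, the visit needs at least $\sigma\ge R/3$ short steps to finish.

The $i$-th visit begins with $R\ge i/2$. If $x_n$ belongs to it, then $i^2/12\le n\le41iR_n\le82R_n^2$. Long steps have length at most $10$, and short steps at most $5h$. Therefore

$$R_n\ge\sqrt n/10,\qquad\ell_n\le40\sqrt n+5nh. \tag{15}$$

*Step 3. The points are bounded.* For consecutive short steps, (14) gives $\sigma_{j+1}(\theta_j-\theta_{j+1})=\mu/2$. So $\theta_j$ is monotone during a visit, while $a_j=\pm2h$ alternates. By partial summation, $z$ stays within $12h$ of its value at the start of the visit.

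In a long step that ends a visit, $-\mu\theta_j\in[1/2,2]$. Thus each long step of an excursion $0\to4\to0$ raises $z$ by an amount in $[1,10]$. Each long step of $0\to-4\to0$ lowers it by such an amount. Our rule therefore keeps $|z|\le21$ at departures from $0$, and $\|x_j\|<50$ throughout.

*Step 4. Construction of $F$.* Keep only $x_0,\dots,x_{n+1}$. With the earlier abscissae fixed, $\langle s_j,s_{j+1}\rangle$ is an affine function of $\xi_{j+2}$ with slope $a_j(1-\theta_j\beta_{j+1}/\sigma_{j+1})$. This slope is nonzero, because $|\theta_j|\le2$, $\sigma_{j+1}\ge8$ and

$$|\beta_{j+1}+\sigma_{j+1}\theta_j|=|f_{j+1}-f_j|/|a_j|\le1.$$

We may therefore perturb $\xi_1,\dots,\xi_{n+1}$ in turn, recomputing the chain with $f_j=\varphi(\xi_j)$, so that the points are distinct and $\det T_j\ne0$ for $j<n$. For small enough perturbations, (15) gives

$$\|r_n-(\varphi'(\xi_n),0)\|\ge\sqrt n/20,\qquad\ell_n\le50\sqrt n+5nh,$$

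and we still have $|f_j|\ge h/2$ and $\|x_j\|\le50$.

Define a second chain by $\tilde r_0=(1,0)$, $\tilde r_{j+1}=\tilde r_jT_j^{-1}$ and $g_j=-\tilde r_js_j$. By Lemma 2(i), $r_j$ and $\tilde r_j$ are independent for each $j\le n$. Choose $\psi\in C_c^\infty(\mathbb R^2)$ with $\psi(x_j)=g_j$ for $j\le n$, $\psi'(x_0)=\tilde r_0$ and $\psi(0)=0$. For $x=(\xi,z)$ put

$$F(x)=\big(\varphi(\xi)+30z\,\chi(\|x-x_0\|),\ d\,\psi(x)\big).$$

For small $d>0$, both $\|F'\|$ and $\|F''\|$ are bounded by an absolute constant $M$. So $F'\in H_{\mathbb R^2}(c,p)$ with $c=2M$, for every $p$. The rows $r_j$ and $d\tilde r_j$ give a run with $L_0=F'(x_0)$.

For $10^4M=\kappa_0\le\kappa<\infty$, take $h=100M/\kappa$ and $x^*=0$. The run is then $\kappa$-conditioned, and for an absolute constant $C$,

$$\|L_n-F'(x_n)\|\ge\sqrt n/20,\qquad\ell_n\le Cn/\min(\sqrt n,\kappa).$$

This proves the assertion, with $k=n$, if $p\le1/2$ or $n\le\kappa^2$. In the remaining case apply it with $\lfloor\kappa^2\rfloor$ in place of $n$. If $\kappa=\infty$, apply it with $\max(\kappa_0,\sqrt n)$ in place of $\kappa$. ∎

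The maps just constructed depend on $n$ and are not injective. For $p<1/2$ we can defeat (3) with a single, nearly linear map. The following lemma lets us reach a large matrix from one close to $I$.

**LEMMA 3.** *Let $0<t\le1/100$, $|\beta-1|\le t$ and $\sigma>0$. There are nonzero vectors $s_0,\dots,s_k$ and invertible matrices $C_0,\dots,C_k$ such that*

$$s_k=e_1,\qquad C_k=\begin{pmatrix}\beta&\sigma\\0&1\end{pmatrix},\qquad\|C_0-I\|\le4t,$$

*and, for $j<k$,*

$$C_j=C_{j+1}T_j,\qquad\|s_{j+1}\|\le\|s_j\|/20,\qquad\|(C_{j+1}-I)s_j\|\le4t\|s_j\|.$$

PROOF: Take an even integer $m\ge\sigma^2/t^2$. For $0\le i\le m$, let $v_i$ have second coordinate $\sigma\sqrt{i/m}$. Let its first coordinate be $\beta-1$ for even $i$ and $\beta-1+t$ for odd $i$. Then

$$t\le\|v_i-v_{i-1}\|\le\sqrt2\,t,\qquad|\langle v_i,v_i-v_{i-1}\rangle|\le3t^2.$$

Put $k=2m-1$ and, for $1\le i\le m$,

$$u_{2i-2}=\frac{v_i-v_{i-1}}{\|v_i-v_{i-1}\|},\qquad u_{2i-1}=e_1,\qquad\tau_{2i-2}=\frac{\|v_i-v_{i-1}\|}{1+\langle v_{i-1},e_1\rangle}\le2t.$$

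For the moment let $\tau_j=0$ for odd $j$. Starting from $C_0=I+e_1v_0^T$, the recursion

$$C_{j+1}=C_j(I+\tau_ju_{j+1}u_j^T)$$

gives $C_{2i-1}=I+e_1v_i^T$. So $C_k$ is the required matrix, and $\|(C_{j+1}-I)u_j\|\le3t$ for all $j<k$.

Now replace the zero $\tau_j$ by a small positive number, and recompute the matrices backwards from $C_k$. By continuity, $\|C_0-I\|\le4t$ and $\|(C_{j+1}-I)u_j\|\le4t$. Put $s_j=l_ju_j$, where $l_k=1$ and

$$l_{j+1}/l_j=-\tau_j/(1+\tau_j\langle u_j,u_{j+1}\rangle).$$

Then $|l_{j+1}/l_j|\le1/20$ and $T_j=(I+\tau_ju_{j+1}u_j^T)^{-1}$. ∎

**THEOREM 3.** *For every $\varepsilon>0$ there is a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$, with $\sup\|F'-I\|\le\varepsilon$ and $F''$ bounded, that has a bounded infinite run with $L_0=F'(x_0)$ and*

$$\liminf_{n\to\infty}\frac{\|L_n-F'(x_n)\|}{\sqrt n}>0.$$

*Since $\ell_n=O(n)$, this run violates (3) for every $p<1/2$ and all $\delta,\gamma$.*

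PROOF: Fix $0<t\le1/100$. We obtain $\|F'-I\|\le Ct$, where $C$ denotes absolute constants. The parameters $N$, $w_0$ and $d$ below are chosen in that order.

*Step 1. A cycle of abscissae.* Let $N$ be large and $q\in[t/2,2t]$. For $0\le j\le N-2$, put $q_j=q$ if $j$ is even and $q_j=-t$ if $j$ is odd. Put $q_{N-1}=0$. Define

$$X_0=1,\qquad X_{j+1}=q_jX_j\quad(j\le N-2),\qquad Y_j=(1-q_j)X_j\quad(j\le N-1).$$

Extend these sequences by $X_{j+N}=-X_j$ and $Y_{j+N}=-Y_j$. Let $\Delta_j=X_{j+1}-X_j$ and $\tau_j=Y_{j+1}/\Delta_j$, so that $\tau_{j+N}=\tau_j$. For $j\le N-2$ we have

$$\Delta_j=-Y_j,\qquad\tau_j=-q_j\frac{1-q_{j+1}}{1-q_j},\qquad|\tau_j|\ge t/4,$$

while $\tau_{N-1}=(1-q)/(1+X_{N-1})$.

We claim that $N$ and $q$ can be chosen so that, with $j$ running over $0\le j<2N$,

$$\sum\tau_j=0,\qquad P:=\tfrac12\sum\tau_j^2-\sum\tau_j\Big(1+\frac{Y_j}{\Delta_j}\Big)>0,\qquad\prod\Big(1+\frac{\Delta_{j+1}}{\Delta_j}\Big)>2. \tag{16}$$

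First,

$$\sum\tau_j=N\Big(t\,\frac{1-q}{1+t}-q\,\frac{1+t}{1-q}\Big)+O(1).$$

For large $N$ this is positive at $q=t/2$ and negative at $q=2t$, so it vanishes for some $q$.

Next, only $j=N-1$ and $j=2N-1$ contribute to the second sum in $P$. Their total is $2(1-q)/(1+X_{N-1})^2\le3$, so $P\ge(N-1)t^2/16-3$.

Finally, the product is the square of

$$\prod_{j<N}\frac{X_{j+2}-X_j}{X_{j+1}-X_j}.$$

Here the first $N-2$ factors exceed $1/2$. The last two have moduli at least $\frac12(2t)^{2-N}$ and $t/4$. So (16) holds for large $N$, and we fix $N$ and $q$.

*Step 2. A block that increases $\sigma$.* For small $w>0$, start (10) at the point $(1,0)$ with the row $(1+Y_0,w^{-2})$. Make $2N$ steps, with the abscissae

$$X_0,\ X_1,\ \dots,\ X_{2N-1},\ \lambda$$

and the values

$$Y_0,\ Y_1+v_1,\ Y_2+v_2,\ Y_3,\ \dots,\ Y_{2N-1},\ \lambda Y_0.$$

Here $(v_1,v_2,\lambda)$ is near $(0,0,1)$. Write $\theta_j=w^2\vartheta_j$, $z_j=w^2\zeta_j$ and $\sigma_j=w^{-2}+w^2\pi_j$. Then $\zeta_0=\pi_0=0$, and (10) becomes

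$$\vartheta_j=-\frac{\beta_j+f_j/a_j}{1+w^4\pi_j},\qquad\zeta_{j+1}=\zeta_j+a_j\vartheta_j,$$

$$(\beta_{j+1},\pi_{j+1})=(\beta_j,\pi_j)+\frac{f_{j+1}}{a_j}\,\frac{(1,\vartheta_j)}{1+w^4\vartheta_j^2}.$$

These quantities are smooth functions of $(w^4,v_1,v_2,\lambda)$ near $(0,0,0,1)$. Put $w'=w(1+w^4\pi_{2N})^{-1/2}$, so that $\sigma_{2N}=(w')^{-2}$. We impose

$$\beta_{2N}=\beta_0,\qquad\zeta_{2N}=0,\qquad(1+w)\lambda=1+w'. \tag{17}$$

At $w=0$ the third equation reads $\lambda=1$. For $w=0$ and $\lambda=1$ we have $a_j\vartheta_j=f_{j+1}-f_j-\beta_{j+1}a_j$, and partial summation gives

$$\beta_{2N}-\beta_0=\sum\frac{f_{j+1}}{\Delta_j},\qquad\zeta_{2N}=\sum(X_j-1)\frac{f_{j+1}}{\Delta_j}.$$

Both sums vanish at $v_1=v_2=0$, by (16) and the relation $X_{j+N}\tau_{j+N}=-X_j\tau_j$. Their Jacobian determinant in $(v_1,v_2)$ is $1/\Delta_1\neq0$. By the implicit function theorem, (17) has a solution that is smooth in $w$ near $0$, with $v_1,v_2,\lambda-1=O(w^4)$.

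At $w=0$ we have $\beta_{j+1}=\beta_j+\tau_j$ and $\beta_{2N}=\beta_0$, so $\sum\beta_j\tau_j=-\frac12\sum\tau_j^2$. Hence

$$\pi_{2N}=-\sum\tau_j(\beta_j+Y_j/\Delta_j)=P$$

there. It follows that $0<w'<w$ for small $w>0$, and that

$$(w')^{-4}-w^{-4}\to2P\qquad(w\to0). \tag{18}$$

Multiply all points and values of the block by $1+w$. This preserves (9) with the same rows. The block now starts with the point $(1+w,0)$, the value $(1+w)Y_0$ and the row $(1+Y_0,w^{-2})$. By (17) it ends with the same data for $w'$. For $j<2N$, its points and values have the form

$$\big((1+w)X_j,\ Z_j(w)\big),\qquad(1+w)Y_j+V_j(w), \tag{19}$$

where $Z_j$ and $V_j$ are smooth near $0$ and are $O(w^2)$.

*Step 3. Two infinite chains.* Take a small $w_0>0$, put $w_{k+1}=w_k'$, and join the corresponding blocks. Renumber their points $x_1,x_2,\dots$, and likewise their values and rows. By (18), as $k,n\to\infty$,

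$$w_k\asymp k^{-1/4},\qquad w_k-w_{k+1}\asymp k^{-5/4},\qquad\sigma_n\asymp\sqrt n. \tag{20}$$

Prefix the point $x_0=(0,z_0)$, where $z_0=(1+w_0)w_0^2$, with the value $f_0=0$. Since $r_1s_0=f_1$, we still have a chain if we take

$$r_0=r_1-f_1s_0^T/\|s_0\|^2=:(\beta^*,\sigma^*)=\big(1+O(w_0^4),\ w_0^{-2}+O(w_0^2)\big).$$

As $w_0\to0$, $\det T_0$ tends to $1+\Delta_0=q$. The other $\det T_n$ tend, uniformly in $n$, to the corresponding factors of the product in (16). For small $w_0$, the numbers $J_n=\prod_{i<n}\det T_i$ are therefore nonzero, and $1/J_n$ decays geometrically. Moreover $\sigma_n\ge1$, and the step lengths are bounded above and away from zero. Put

$$\rho_n=\frac1{\sigma_nJ_n},\qquad\mu_n=\sum_{i\ge n}\frac{\rho_{i+1}a_{i+1}(z_{i+1}-z_i)}{\sigma_i\|s_i\|^2},\qquad\tilde r_n=\mu_nr_n+\rho_ne_1^T.$$

The rows $\tilde r_n$ and $\tilde r_{n+1}T_n$ both have second entry $\mu_n\sigma_n$. Placed under $r_n$, both give a matrix of determinant $-1/J_n$. As $\sigma_n\ne0$, they are equal.

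By Lemma 2(i), the $\tilde r_n$ form a second chain, and $r_n,\tilde r_n$ are independent. Its values $g_n=\mu_nf_n-\rho_na_n$ decay geometrically, and $g_0\ne0$.

*Step 4. Interpolation at $x_1,x_2,\dots$.* The intervals $\{(1+w)X_j:|w|<1/2\}$, $0\le j<2N$, and the interval $|\xi|<|X_{N-1}|/2$ are disjoint. Define $G:\mathbb R\to\mathbb R^2$ on the former by

$$G\big((1+w)X_j\big)=\chi(w)(1+w)\,(Y_j-X_j,\ 0)+\chi\Big(\frac w{4w_0}\Big)\big(V_j(w),\ -Z_j(w)\big).$$

On the latter put $G(\xi)=(0,-z_0\chi(\xi/X_{N-1}))$, and elsewhere put $G=0$. Then $G$ is smooth with compact support. By (19), $x_n+G(\xi_n)=(f_n,0)$ for all $n\ge0$.

Since $|Y_j-X_j|\le2t|X_j|$, the first term in the display has $\xi$-derivative of norm at most $Ct$. The derivatives of the other terms of $G$ tend to zero uniformly as $w_0\to0$. Fix $w_0$ so small that

$$\|G'\|\le Ct,\qquad|\beta^*-1|\le t,\qquad\sigma^*\ge2/t.$$

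By (20), the distance from $\xi_n$ to the other abscissae is at least a fixed multiple of $n^{-5/4}$. So, for a large constant $K$, the function

$$\psi(\xi)=\sum_{n\ge1}g_n\,\chi\big(Kn^2(\xi-\xi_n)\big)$$

satisfies $\psi(\xi_n)=g_n$ for $n\ge1$ and vanishes near $0$. Since $g_n$ decays geometrically, every differentiated series converges uniformly. Thus $\psi\in C_c^\infty(\mathbb R)$.

For small $d>0$, let $L_n$ be the invertible matrix with rows $r_n$ and $\alpha r_n+d\tilde r_n$. Here $\alpha$ is chosen so that the lower right entry of $L_0$ is $1$, say

$$L_0=\begin{pmatrix}\beta^*&\sigma^*\\b&1\end{pmatrix}.$$

As $d\to0$ we have $\alpha\to1/\sigma^*$ and $b\to\beta^*/\sigma^*$, so $0<\alpha,b\le t$ for small $d$. Put

$$S=\begin{pmatrix}1&0\\\alpha&1\end{pmatrix},\qquad F_0(x)=S\big(x+G(\xi)\big)+\big(0,\ d\,\psi(\xi)\big).$$

For small $d$ we have $\|F_0'-I\|\le Ct$. Also $F_0(x_n)=-L_ns_n$ for $n\ge1$. On a neighbourhood $U$ of $x_0$ that is independent of $d$ and contains no other $x_n$, we have $F_0(x)=S(x-x_0)$.

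*Step 5. Starting from the exact derivative.* Apply Lemma 3 to $(\beta^*,\sigma^*)$, and call its vectors $s_0',\dots,s_k'$. Put $l=dg_0/b$, which is nonzero and tends to $0$ with $d$. Define

$$x'_{k+1}=x_0,\qquad x'_j=x'_{j+1}-ls'_j,\qquad C_{k+1}=L_0.$$

Prescribe the value $\Phi_j=-lC_js'_j$ at $x'_j$ for $j\le k$. At $x_0$ prescribe $\Phi_{k+1}=-L_0s_0=(0,bl)$.

These data satisfy (2) and (4). For $j<k$ this is Lemma 2(i), and for $j=k$ it is the identity $L_0=C_k+\Phi_{k+1}e_1^T/l$. In particular, $\Phi_{j+1}-\Phi_j=lC_{j+1}s'_j$.

Put $\lambda_j=|l|\,\|s'_j\|$ for $j\le k$, and $\lambda_{k+1}=|l|$. Lemma 3 gives

$$0.9\lambda_j\le\|x'_j-x_0\|\le1.1\lambda_j\qquad(j\le k).$$

Sum the differences $\Phi_{j+1}-\Phi_j$, using Lemma 3 and $\|(L_0-I)e_1\|\le2t$. We find that

$$h_j=\Phi_j-S(x'_j-x_0)\qquad\text{satisfies}\qquad\|h_j\|\le8t\lambda_j\quad(j\le k+1).$$

The discs with centres $x'_j$ and radii $\lambda_j/4$ are disjoint, and for small $d$ they lie in $U$. With $\chi_j(x)=\chi(2\|x-x'_j\|/\lambda_j)$, set

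$$F(x)=F_0(x)+\sum_{j=0}^{k+1}\chi_j(x)h_j+\chi_0(x)(C_0-S)(x-x'_0).$$

Then $F$ is smooth, $F''$ is bounded and $\|F'-I\|\le Ct$. Moreover $F$ takes all the prescribed values, and $F'(x'_0)=C_0$.

Hence $x'_0,\dots,x'_k,x_0,x_1,\dots$ is a bounded run that starts from the exact derivative. Its matrices satisfy $\|L_n\|\ge\sigma_n\asymp\sqrt n$ by (20). Choosing $Ct\le\varepsilon$ and renumbering completes the proof. ∎

We can now answer the question about hypothesis (3).

**COROLLARY.** *Let $F'\in H_D(c,p)$.*

*(i) A constant $\gamma$ depending only on $c$ and $p$, for which every run satisfies (3) with $\delta=\|L_0-F'(x_0)\|$, exists if and only if $p=1$.*

*(ii) If $p\ge1/2$ and (6) holds, then every run with $\|L_0\|\le M$ satisfies (3) with this $\delta$ and $\gamma=22c(M/m)^{1-p}$.*

*(iii) If $p<1/2$, there are maps satisfying (6), with $M/m$ arbitrarily close to $1$, that have a run with $L_0=F'(x_0)$ satisfying (3) for no $\delta$ and $\gamma$.*

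PROOF: Part (i) follows from Theorems 1 and 2, since $\Gamma_p(n,\infty)=n^{(1-p)/2}$. Multiplying $F$ and the $L_j$ by a constant adjusts $c$ without changing the iterates. Part (ii) follows from Theorem 1.

For (iii), take $\varepsilon<1$ in Theorem 3. By the contraction principle, $F$ has a zero and satisfies (6) with $M=1+\varepsilon$ and $m=1-\varepsilon$. Its derivative is bounded and Lipschitz, hence Hölder continuous with every exponent in $[0,1]$. ∎

The corollary also improves the classical Lipschitz case for long paths. If $p=1$ and (6) holds, then $F'\in H_D(\sqrt{2Mc},1/2)$. Dennis's linear bound can then be replaced by $\delta+O(\sqrt{\ell_n})$, and by Theorem 3 the square root is best possible.

The examples are worst cases in exact arithmetic, and we make no claim that they survive perturbation. In Theorem 2 the number $\kappa$ is measured at the iterates. We have not determined whether the power $1-p$ in (ii) is optimal for the global ratio $M/m$ when $1/2\le p<1$.
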